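# LiNGAM Models on Minimal Latent Polytrees: Non-Gaussian Roots and Minimax Sample Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Lee [2026] recovers a linear non-Gaussian acyclic model (LiNGAM) on a minimal latent polytree from its exact second- and third-order cumulants. We show that only the roots of the polytree need to be non-Gaussian, and we bound the required sample size from both sides. Suppose that $p$ variables are observed, every latent vertex has at least $b$ children, edge correlations are at least $\rho$, and every root has a standardised cumulant of size at least $\kappa$ and of order between $3$ and $K$. If $b\rho^2<1$, the minimax sample size is $\Theta(\kappa^{-2}p^{K\alpha})$ with $\alpha=\log_b(1/(b\rho^2))$. If $b\rho^2>1$, then $O(\kappa^{-2}\log p+\log^2p)$ samples suffice, and the first term is necessary. The estimator runs in polynomial time and needs no bound on depth or out-degree.

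## 1 Introduction

Covariances alone cannot tell a cause from its effect. In a linear structural equation model, non-Gaussian noise supplies the missing asymmetry [Shimizu et al., 2006]. When some variables are latent, this asymmetry has to be read from their observed descendants, and it fades with every edge along the way. A causal graph can therefore be identifiable and still be very costly to learn.

This paper studies that cost for *minimal latent polytrees*, in which the skeleton is a tree and every latent vertex has at least two children. Etesami et al. [2016] proved that a discrepancy matrix on the observed vertices determines such a graph. Lee [2026, Prop. 4.6 and Thm. 5.3] built a discrepancy from second- and third-order cumulants and deduced identifiability of the LiNGAM.

That theorem has two limitations. Its proof divides by the third cumulant of each lowest common ancestor, which can vanish even when all noise terms are skewed. It also requires exact cumulants; sample complexity and statistical optimality are left open [Lee, 2026, Sec. 6.8]. We address both points by applying the discrepancy to linear estimates of the latent variables, which are built from covariances alone.

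**Related work.** Population-level identifiability with latent variables has been studied by Adams et al. [2021], by Cai et al. [2024] for polytrees, and by Dai et al. [2026], who characterise distributional equivalence for general graphs. Hoyer et al. [2008] and Chen et al. [2023] allow some Gaussian noise terms. Sepehr and Materassi [2019] recover polytrees with hidden nodes from independence statements. Tramontano et al. [2022] give finite-sample guarantees for fully observed LiNGAM polytrees.

The closest quantitative results concern *undirected* latent trees. At bounded depth, $O(\log p)$ samples suffice [Choi et al., 2011]. Mossel [2004] introduced the strategy of alternating between estimating hidden states and growing the tree. Daskalakis et al. [2011] extended it to general phylogenies with discretised edge lengths. For balanced binary Gaussian trees, Mossel et al. [2013] proved that $O(\log^2p)$ samples suffice in the Kesten–Stigum regime $2\rho^2>1$, and that polynomially many are needed when $2\rho^2<1$. From that paper we take the idea of recursive linear estimators that are recalibrated on fresh batches. These undirected models have neither colliders nor causal directions. In our setting the directions turn out to be the expensive part, and we know of no earlier matching bounds for them at unbounded depth.

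**Contributions.**

(C1) Cumulants up to order $K$ identify a minimal latent polytree as soon as each *root* has a nonzero cumulant of some order in $\{3,\dots,K\}$. No genericity assumption is needed (Corollary 5.2).

(C2) A polynomial-time algorithm has an error bound for every such polytree, stated in terms of how well each variable can be predicted from its observed descendants (Theorem 5.1).

(C3) For $b\rho^2<1$, the minimax sample size is of exact order $\kappa^{-2}p^{K\alpha}$. The reduced skeleton and its colliders need only $O(p^{2\alpha}\log^4p)$ samples, so orientation is polynomially harder (Theorem 6.1).

(C4) For $b\rho^2\ge1$, the sample size is polylogarithmic in $p$, and the bounds match up to an additive term that does not depend on $\kappa$ (Theorem 6.1).

**Organisation.** Section 2 fixes notation, and Section 3 introduces the model. Section 4 shows how to compute correlations and discrepancies between latent variables. Section 5 gives the algorithm and its analysis. Section 6 derives the minimax rates, and Section 7 concludes.

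## 2 Linear Structural Causal Models on Polytrees

A *polytree* $G=(V,E)$ is a directed graph whose skeleton is a tree. We write $\mathrm{pa}(v)$ and $\mathrm{ch}(v)$ for the parents and children of $v$, and we count $v$ among its own descendants. A *root* is a vertex without parents.

An interior vertex of a path is a *collider* if both adjacent edges of the path point to it. A path without colliders is a *trek*; its edges point away from one vertex, called its *top*. The components of $G-v$ are the *branches* of $v$. A branch is a *child branch* or a *parent branch* according to the neighbour of $v$ that it contains.

### 2.1 Structural Equations

Let
$$X_v=\sum_{u\in\mathrm{pa}(v)}\lambda_{uv}X_u+\varepsilon_v,\qquad v\in V,\tag{2.1}$$
where $\lambda_{uv}\neq0$ and the $\varepsilon_v$ are independent and centred, with positive finite variances. Because the skeleton is a tree, we can rescale the variables and change their signs so that $\operatorname{Var}X_v=1$ and all $\lambda_{uv}>0$. This normalisation serves only the analysis. The data may be recorded on arbitrary nonzero scales.

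Put $\sigma(u,v)=\operatorname{Corr}(X_u,X_v)$. By the trek rule, $\sigma(u,v)$ is the product of the coefficients on the path from $u$ to $v$ if that path is a trek, and zero otherwise. For a nonzero linear combination $Y$ of the variables, its *loading* on $v$ is $\ell_v(Y)=\operatorname{Corr}(Y,X_v)$.

We say that $v$ *screens* $i$ from $j$ if $v$ lies on the path from $i$ to $j$, possibly as an endpoint, and is not a collider on it. In that case $\sigma(i,j)=\sigma(i,v)\sigma(v,j)$. For linear combinations, screening refers to all vertices in their supports. By bilinearity,
$$\operatorname{Corr}(Y,Y')=\ell_v(Y)\,\ell_v(Y')\qquad\text{if $v$ screens $Y$ from $Y'$.}\tag{2.2}$$

The *median* of three vertices is the vertex common to the three paths between them. If $z,u,v$ are pairwise correlated, their median $m$ screens each from the others. This gives the classical triad formula [cf. Pearl and Tarsi, 1986]
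$$\frac{\sigma(z,u)\,\sigma(u,v)}{\sigma(z,v)}=\sigma(u,m)^2.\tag{2.3}$$

**Lemma 2.1** (Child branches). *Let $Y$ be supported in a child branch $\mathcal B$ of $v$. Then $Y-\operatorname{Cov}(Y,X_v)X_v$ is a linear combination of $(\varepsilon_w)_{w\in\mathcal B}$, and no $X_i$ with $i\notin\mathcal B$ involves these noise terms.*

*Proof.* The only edge between $\mathcal B$ and its complement points from $v$ into $\mathcal B$. This gives the second claim. Solving the equations (2.1) for the vertices of $\mathcal B$ writes $Y$ as a multiple of $X_v$ plus a combination of $(\varepsilon_w)_{w\in\mathcal B}$. The two parts are independent, which determines the multiple. □

### 2.2 Estimation of Cumulants

Fix $K\ge3$. The *standardised cumulants* of $(Y,Y')$ are the joint cumulants of $Y/\mathrm{sd}(Y)$ and $Y'/\mathrm{sd}(Y')$. We estimate them by the median of means [see Lugosi and Mendelson, 2019].

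**Lemma 2.2** (Estimation). *Suppose $\mathbb E\varepsilon_v^{2K}\le M(\operatorname{Var}\varepsilon_v)^K$ for all $v$. Let $Y,Y'$ be fixed nonzero linear combinations and let $\xi\in(0,1]$. From $m$ samples of $(Y,Y')$ one can estimate their standard deviations to relative error $\xi$, and their standardised cumulants of order at most $K$ to additive error $\xi$. The failure probability is at most $Ce^{-cm\xi^2}$, where $c,C>0$ depend only on $K$ and $M$.*

*Proof.* Split the sample into blocks of size $\lceil C'\xi^{-2}\rceil$. Estimate each moment of order at most $K$ by the median of its block averages, and substitute these estimates in the moment–cumulant formula. The procedure commutes with rescaling, so we may assume unit variances.

Rosenthal's inequality [Rosenthal, 1970] states that independent centred variables $Z_w$ satisfy
$$\mathbb E\Big(\sum Z_w\Big)^{2K}\le C_K\Big(\sum\mathbb EZ_w^{2K}+\big(\sum\mathbb EZ_w^2\big)^K\Big).$$
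Hence $\mathbb EY^{2K}$ and $\mathbb EY'^{2K}$ are at most $C_K(M+1)$. By Hölder's inequality, every monomial of degree at most $K$ in $(Y,Y')$ has bounded second moment.

Given $c'>0$, Chebyshev's inequality shows that for large $C'$ a block average has error at most $c'\xi$ with probability at least $3/4$. Hoeffding's inequality then gives the stated failure probability for the medians. The bound is trivial if no block fits. Finally, the target quantities are uniformly Lipschitz functions of the moments near their true values. □

## 3 Latent–LiNGAM Polytrees with Non-Gaussian Roots

**Definition 3.1** (Model). *Partition $V=O\cup L$ into $p\ge2$ observed vertices and a set of latent vertices, each of which has at least two children. Let $X$ satisfy (2.1), normalised as above. For constants $0<\rho\le\bar\rho<1$, $M<\infty$ and $\kappa\in(0,1]$, assume:*

*(A1) $\rho\le\lambda_{uv}\le\bar\rho$ for every edge.*

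*(A2) $\mathbb E\varepsilon_v^{2K}\le M(\operatorname{Var}\varepsilon_v)^K$ for every $v$.*

*(A3) $\max_{3\le k\le K}|\operatorname{cum}_k(X_w)|\ge\kappa$ for every root $w$.*

The data are $n$ independent copies of $X_O$. To *recover* $G$ means to find it up to renaming of the latent vertices. From now on, $c$ and $C$ denote positive constants that may change from line to line. They depend only on $\rho,\bar\rho,M,K$, and on the minimum out-degree $b$ where it appears.

Counting edges gives $2|L|\le|V|-1$, so $|V|<2p$. The parents of a vertex are uncorrelated and have unit variance. Hence every in-degree is at most
$$d=\lfloor\rho^{-2}\rfloor.$$

Call a latent root with exactly two children *thin*, and let $V^*$ be the set of all other vertices. The *reduced skeleton* $S$ is the undirected tree on $V^*$ obtained from the skeleton by replacing each $u\leftarrow w\to v$ with $w$ thin by an edge $\{u,v\}$. Adjacent vertices of $S$ have correlation at least $\rho^2$.

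### 3.1 Visibility

A *form* is a nonzero linear combination of observed variables.

**Definition 3.2** (Visibility). *The visibility $q(v)$ is the maximum of $\ell_v(Y)^2$ over forms $Y$ supported on descendants of $v$. We put $\tau=\min_vq(v)$.*

Observed vertices have visibility one. Generations at least double in size until an observed vertex is reached, so every vertex has an observed descendant within distance $\log_2p$. Hence
$$\tau\ge\rho^{2\log_2p}.\tag{3.1}$$

Let $\varphi(s)=s/(1-s)$. For $s=(s_1,\dots,s_m)\in[0,1)^m$, define $F(s)\in[0,1)$ by $\varphi(F(s))=\sum_i\varphi(s_i)$.

**Lemma 3.3** (Pooling). *Let $Y_1,\dots,Y_m$ be forms of unit variance in distinct child branches of $v$, with nonzero loadings $x_i$ on $v$. The largest squared loading of a combination of the $Y_i$ is $F(x_1^2,\dots,x_m^2)$. If $|t_i-1|\le\zeta<1$ for all $i$, then*
$$\ell_v\Big(\sum_i\frac{t_ix_i}{1-x_i^2}\,Y_i\Big)^2\ge(1-\zeta^2)\,F(x_1^2,\dots,x_m^2).$$

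*Proof.* By Lemma 2.1, the residuals $Y_i-x_iX_v$ are independent of each other and of $X_v$. So $Y=\sum a_iY_i$ satisfies
$$\varphi(\ell_v(Y)^2)=\frac{(\sum a_ix_i)^2}{\sum a_i^2(1-x_i^2)}.$$
The first claim follows from Cauchy–Schwarz.

For the second, put $S_j=\sum_it_i^j\varphi(x_i^2)$, so that the ratio equals $S_1^2/S_2$. Since $t_i^2\le2t_i-(1-\zeta^2)$,
$$S_2\le2S_1-(1-\zeta^2)S_0\le\frac{S_1^2}{(1-\zeta^2)S_0}.$$
The ratio is thus at least $(1-\zeta^2)S_0$. It remains to note that $\varphi^{-1}$ is concave and vanishes at zero. □

Summands with loading zero only add variance. Lemma 3.3 and (2.2) therefore give
$$q(v)=F\big((\lambda_{vy}^2\,q(y))_{y\in\mathrm{ch}(v)}\big),\qquad v\in L.\tag{3.2}$$
This is the series–parallel recursion familiar from broadcasting on trees [Evans et al., 2000].

### 3.2 Key Properties of the Recursion

**Lemma 3.4.** *The function $F$ has the following properties.*

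*(1) It is nondecreasing and $1$-Lipschitz in each coordinate.*

*(2) $F(s)\ge\max_is_i$ and $1/F(s)\le1+1/\sum_is_i$.*

*(3) $F(ts)\ge tF(s)$ for $t\in[0,1]$.*

*Proof.* (1) The $i$th partial derivative is $(1+\varphi(s_i))^2/(1+\sum_j\varphi(s_j))^2\in[0,1]$.

(2) Both claims follow from $\varphi(s_i)\ge s_i\ge0$ and the definition of $F$.

(3) The ratio $\varphi(tz)/\varphi(z)=t(1-z)/(1-tz)$ is nonincreasing in $z$, and $s_i\le F(s)$. For $s\neq0$ this gives $\varphi(ts_i)\ge\varphi(s_i)\varphi(tF(s))/\varphi(F(s))$. Now sum over $i$. □

With estimated weights, the recursion (3.2) can be followed only approximately. The next definition allows for that loss.

**Definition 3.5** (Target). *Let $\eta\in(0,\frac12]$ and $\theta\in(0,1]$. An $(\eta,\theta)$-target is a function $g:V\to[\theta,1]$ such that*
$$g(v)\le(1-\eta)\,F\big((\lambda_{vy}^2\,g(y))_{y\in\mathrm{ch}(v)}\big)\qquad\text{for all }v\in L.$$

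**Lemma 3.6** (Existence of targets).

*(1) For some $\eta\ge c/\log p$ that depends only on $p,\rho,\bar\rho$, there is an $(\eta,\tau/4)$-target with $g\ge q/4$.*

*(2) If all latent vertices have at least $b$ children and $b\rho^2>1$, then $g\equiv\theta$ is an $(\eta,\theta)$-target for some $\eta,\theta$ that depend only on $b$ and $\rho$.*

*Proof.* (1) Let $D$ be the least positive integer with $p\bar\rho^{2D}\le\frac12\rho^{2\log_2p}$. Then $D\le C\log p$. Put $\eta=1/(2D)$, and define $g$ by $g=1$ on $O$ and by equality in Definition 3.5.

Let $q^{(j)}=1$ on $O$ for all $j$. On $L$, let $q^{(0)}=0$, and obtain $q^{(j+1)}$ by inserting $q^{(j)}$ into the right side of (3.2). Induction with Lemma 3.4(3) gives $g\ge(1-\eta)^jq^{(j)}$. Induction with Lemma 3.4(1) bounds $q(v)-q^{(j)}(v)$ by $\bar\rho^{2j}$ times the number of latent descendants of $v$ at distance $j$. By (3.1), $q^{(D)}\ge q-\tau/2\ge q/2$. Since $(1-\eta)^D\ge\frac12$, we get $g\ge q/4$.

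(2) By Lemma 3.4(2), it suffices that $(1-\eta)b\rho^2\ge1+b\rho^2\theta$. This holds for small $\eta$ and $\theta$. □

## 4 Discrepancies Between Latent Variables

### 4.1 Correlations from Witnesses

**Definition 4.1** (Arm and witness). *An arm of $v$ is a form supported in a single branch of $v$ or, if $v\in O$, on $\{v\}$. A witness of $v$ is a triple of arms with nonzero loadings that lie in three distinct branches, at most one of them a parent branch. For $v\in O$, the triple $(X_v,X_v,X_v)$ is also a witness.*

Let $(A_1,A_2,A_3)$ be a witness with loadings $x_i$. By (2.2), $\operatorname{Corr}(A_i,A_j)=x_ix_j$ for $i\ne j$. These equations determine the loadings up to a common sign. The next proposition lets us treat a vertex with a witness as if it were observed, even if we do not know where its arms lie.

**Proposition 4.2** (Median formula). *Let $(A_1,A_2,A_3)$ be a witness of $u$.*

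*(1) For each arm $Y$ of $u$, at least two indices $i$ satisfy $\operatorname{Corr}(A_i,Y)/\ell_u(A_i)=\ell_u(Y)$.*

*(2) For each vertex $v$, there are at least two indices $i$ such that $A_i$ is an arm of $v$ and $\ell_v(A_i)/\ell_u(A_i)=\sigma(u,v)$.*

*In each case, the median of the three ratios equals the stated value.*

*Proof.* Fix a branch $\mathcal B$ of $u$. If $\mathcal B$ is a child branch, $u$ screens $A_i$ from $\mathcal B$ unless $A_i$ lies in $\mathcal B$. If $\mathcal B$ is a parent branch, $u$ screens $A_i$ from $\mathcal B$ unless $A_i$ lies in a parent branch. Either way there is at most one exception. Also, $u$ screens every $A_i$ from $u$ itself.

Claim (1) and the identity in (2) now follow from (2.2). If $v\neq u$ and $u$ screens $A_i$ from $v$, then $A_i$ lies in the branch of $v$ that contains $u$, so it is an arm of $v$. □

### 4.2 The Discrepancy of an Edge

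Let $\{u,v\}$ be an edge of $S$. An arm of $u$ is *proper for $(u,v)$* if it is supported on $\{u\}$ or in a child branch of $u$ that does not contain $v$.

Let $A$ be proper for $(u,v)$ and $B$ proper for $(v,u)$. Suppose both have unit variance, and that $x=\ell_u(A)$ and $y=\ell_v(B)$ are nonzero. For $3\le k\le K$ and $j\in\{1,2\}$, put
$$\mathcal C_{k,j}=\frac{|\operatorname{cum}(A,\dots,A,B,\dots,B)|}{|x|^{k-j}\,|y|^{j}},\tag{4.1}$$
with $k-j$ copies of $A$ and $j$ copies of $B$.

**Proposition 4.3** (Discrepancy). *Let $w$ be the top of the trek between $u$ and $v$, so that $w$ is $u$, $v$ or a thin root. Then*
$$\mathcal C_{k,j}=\sigma(w,u)^{k-j}\,\sigma(w,v)^j\,|\operatorname{cum}_k(X_w)|.$$
*If $\operatorname{cum}_k(X_w)\ne0$, then*
$$\gamma_u:=\frac{\mathcal C_{k,2}}{\sigma(u,v)\,\mathcal C_{k,1}}=\sigma(w,u)^{-2},\qquad\gamma_v:=\frac{\mathcal C_{k,1}}{\sigma(u,v)\,\mathcal C_{k,2}}=\sigma(w,v)^{-2}.\tag{4.2}$$
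*In particular, $\gamma_u=1$ if $u\to v$, and $\gamma_u\ge\bar\rho^{-2}$ otherwise. The same holds with $u$ and $v$ exchanged.*

*Proof.* Either $A$ and $B$ lie in distinct child branches of $w$, or one of them is $\pm X_w$ and the other lies in a child branch. By Lemma 2.1 and (2.2),
$$A=x\,\sigma(w,u)X_w+N,\qquad B=y\,\sigma(w,v)X_w+N',$$
where $X_w,N,N'$ are independent. Multilinearity of cumulants gives the first formula. Then (4.2) follows from $\sigma(u,v)=\sigma(w,u)\sigma(w,v)$. □

For $k=3$ and observed $u,v$, the number $\gamma_u$ is the ratio in Lee [2026, Def. 4.2].

### 4.3 Example: Cancellation on a Four-Node Polytree

Take edges $1\to2$, $2\to3$ and $2\to4$, all with coefficient $\rho$, and let vertex $2$ be latent. Let $\operatorname{cum}_3(\varepsilon_1)=1$ and $\operatorname{cum}_3(\varepsilon_2)=-\rho^3$, and let $\varepsilon_3,\varepsilon_4$ be skewed. Every noise term is skewed, yet $\operatorname{cum}_3(X_2)=0$. The $(3,4)$ entry of Lee's matrix is then $0/0$.

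However, $(X_1,X_3,X_4)$ is a witness of vertex $2$. On the edge $\{1,2\}$, the arms $A=X_1$ and $B=X_3$ give $\mathcal C_{3,1}=\rho$ and $\mathcal C_{3,2}=\rho^2$. Thus $\gamma_1=1$ and $1\to2$. Since $X_1$ is correlated with $X_3$ and $X_4$, vertex $2$ is not a collider on either path. The other two edges must therefore point away from it.

## 5 Recovery of Latent Polytrees

### 5.1 Theoretical Guarantee

**Theorem 5.1** (Finite-sample recovery). *Let $\delta\in(0,\frac12)$. There is an algorithm that is given the data, $\delta$ and the constants of Definition 3.1, uses a number of arithmetic operations polynomial in $n$ and $p$, and has the following properties whenever*
$$n\ge C\,\tau^{-2}\log^3p\,\log(p/\delta).\tag{5.1}$$

*(1) With probability at least $1-\delta$, it finds $S$ and decides for every path $z,u,v$ in $S$ whether $u$ is a collider between $z$ and $v$ in $G$. This part does not use (A3).*

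*(2) It recovers $G$ with probability at least*
$$1-\delta-C\sum_{v\in V}\exp\big(-c\,n\,\kappa^2q(v)^K\big).\tag{5.2}$$

*If all latent vertices have at least $b$ children, for a given $b$ with $b\rho^2>1$, then (5.1) can be replaced by $n\ge C\log p\,\log(p/\delta)$.*

**Corollary 5.2** (Structure identifiability). *Consider all models (2.1) on minimal latent polytrees that have finite $K$th moments and in which each root has a nonzero cumulant of some order in $\{3,\dots,K\}$. Within this class, the cumulants of $X_O$ up to order $K$ determine $G$ up to renaming of latent vertices.*

The algorithm has two stages, each using half of the sample. The first grows the reduced skeleton from covariances. The second orients the edges at the roots by (4.2) and propagates these directions.

### 5.2 Skeleton Recovery Algorithm

We measure progress by the Horton–Strahler *order*. An observed vertex has order $0$. A latent vertex has order $\max(r_1,r_2+1)$, where $r_1\ge r_2$ are the two largest orders of its children. Thus the children of a latent vertex of order $r$ have order at most $r$, and at most one of them has order $r$. By induction, a vertex of order $r$ has at least $2^r$ observed descendants.

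Let $R$ be an upper bound on all orders; $R=\lfloor\log_2p\rfloor$ always works. Given $\eta$ and $\theta$, put
$$a=\tfrac12\rho^4\sqrt\theta,\qquad\omega=c_0\sqrt\eta,\qquad\xi=\omega a^2,$$
$$H=\Big\lceil\frac{\log(2/(\eta\theta))}{\log(1/\bar\rho^2)}\Big\rceil,\qquad T=R(H+3)+2.$$
Here $c_0$ is a small constant that is fixed last. Constants hidden in $O(\cdot)$ do not depend on it.

The algorithm stores two kinds of objects.

- A *record* consists of forms $A_1,A_2,A_3$ and numbers $\hat x_1,\hat x_2,\hat x_3$ with $|\hat x_i|\ge a$. It is *valid for $u$* if the forms are a witness of $u$ and $\hat x_i=s_u\ell_u(A_i)(1+O(\omega))$ for a common sign $s_u$. We name valid records after their vertices.
- For each ordered pair of distinct records there is a *message* $Y_{u\to v}$. It is either undefined or a form that is meant to estimate $X_u$ from the side facing away from $v$.

For the record $(A_i,\hat x_i)_{i\le3}$ of $u$, estimated correlations yield
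$$\hat\ell_u(Y)=\operatorname*{med}_i\frac{\widehat{\operatorname{Corr}}(A_i,Y)}{\hat x_i},\qquad\hat\sigma(u,v)=\Big|\operatorname*{med}_i\frac{\hat\ell_v(A_i)}{\hat x_i}\Big|.$$
We compute $\hat\sigma$ in one fixed order for each pair, so that it is symmetric. It defines three relations on records.

- Three distinct records are *close* if all three values of $\hat\sigma$ between them are at least $\rho^9$.
- We write $[z,u,v]$ if $z,u,v$ are close and $\hat\sigma(z,u)\hat\sigma(u,v)/\hat\sigma(z,v)>\bar\rho$.
- For distinct $u,z$, we write $u\sim z$ if $\hat\sigma(u,z)\ge\rho^3$ and no record $y$ satisfies $[u,y,z]$.

**Algorithm 1** Skeleton$(\eta,\theta,R)$

**Require:** $T$ independent batches of data.

**Ensure:** Records, messages, and the relations $\sim$ and $[\cdot,\cdot,\cdot]$.

Give each $u\in O$ the record with $A_i=X_u$ and $\hat x_i=1$, and the messages $Y_{u\to v}=X_u$. Then, for $t=1,\dots,T$:

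1. *Estimation.* From batch $t$, estimate the standard deviations and pairwise correlations of all stored forms to accuracy $\xi$. All later steps of the round use these estimates.

2. *Discovery.* Consider each close triple $u_1,u_2,u_3$ of records from earlier rounds for which $[\cdot,\cdot,\cdot]$ holds in no ordering. Put $(A_1,A_2,A_3)=(Y_{u_1\to u_2},Y_{u_2\to u_3},Y_{u_3\to u_1})$ and $\hat r_{ij}=\widehat{\operatorname{Corr}}(A_i,A_j)$, and set
$$\hat x_1=|\hat r_{12}\hat r_{13}/\hat r_{23}|^{1/2},\qquad\hat x_2=\hat r_{12}/\hat x_1,\qquad\hat x_3=\hat r_{13}/\hat x_1.$$
If these are defined and all $|\hat x_i|\ge a$, they form a candidate record. Add it unless its $\hat\sigma$ with a record already present exceeds $\sqrt{\bar\rho}$.

3. *Pooling* (omitted if $t=T$). Update the messages of all pairs of current records simultaneously. If $u\in O$, put $Y_{u\to v}=X_u$. Otherwise put
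$$Y_{u\to v}\leftarrow\sum_z\frac{\hat l_z}{1-\hat l_z^{\,2}}\,\frac{Y_{z\to u}}{\widehat{\mathrm{sd}}(Y_{z\to u})},\qquad\hat l_z=\hat\ell_u(Y_{z\to u}).$$
The sum is over those $z\sim u$ with $[z,u,v]$ for which $Y_{z\to u}$ is defined and $|\hat l_z|\ge a$. An empty or zero sum leaves the message undefined.

### 5.3 Correctness of the Skeleton

In the next two lemmas we assume that all estimates made so far in Step 1 have the stated accuracy.

**Lemma 5.3** (Soundness). *If $c_0$ is small enough, the following hold throughout the algorithm.*

*(1) The records are valid for distinct vertices of $V^*$, and $u$ screens every defined message $Y_{u\to v}$ from $v$.*

*(2) Every arm $Y$ of $u$ stored at the start of the round satisfies $\hat\ell_u(Y)=s_u\ell_u(Y)+O(\omega(|\ell_u(Y)|+a))$. Also, $\hat\sigma=\sigma+O(\omega)$.*

*(3) If $[z,u,v]$, then $u$ screens $z$ from $v$. The converse holds for distinct recorded vertices with $\sigma(z,v)\ge\rho^8$.*

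*(4) Recorded vertices that are adjacent in $S$ satisfy $\sim$. If $u\sim z$, no interior vertex of the path from $u$ to $z$ is recorded.*

*Proof.* We first derive (2)–(4) for valid records. In each median, Proposition 4.2 provides two entries whose population value is correct. Their errors are as stated in (2), because $\xi/a=\omega a$. The median of three numbers lies between any two of them, so (2) follows. This argument also covers two records of the same vertex.

By (2), a triple with true correlations at least $\rho^8$ is close, and a close triple has true correlations at least $\rho^{10}$. For a close triple, the ratio defining $[z,u,v]$ is therefore within $O(\omega)$ of (2.3). That value is $1$ if $u$ is the median, and at most $\bar\rho^2$ otherwise. This proves (3).

An edge of $S$ has correlation at least $\rho^2$ and no interior vertex in $V^*$, so its endpoints satisfy $\sim$. If $u\sim z$, then $\sigma(u,z)\ge\rho^4$, so their path is a trek. A recorded interior vertex $y$ would then satisfy $[u,y,z]$ by (3). This proves (4).

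Statement (1) holds initially, and we check that each step preserves it. In Step 2, the median $m$ of the triple is not one of the $u_i$. The $u_i$ lie in three distinct branches of $m$, so $m\in V^*$. They are pairwise correlated, so at most one of these is a parent branch. By (1), $A_i$ lies in the same branch of $m$ as $u_i$.

For a candidate, $|\hat r_{ij}|=|\hat x_i\hat x_j|\ge a^2=\xi/\omega$. Thus $\hat r_{ij}=\ell_m(A_i)\ell_m(A_j)(1+O(\omega))$, and the candidate is valid for $m$. This computation uses no earlier value of $\hat x$, so errors do not accumulate across rounds. Distinct vertices have correlation at most $\bar\rho$. By (2), the candidate is therefore rejected exactly when $m$ is already recorded.

In Step 3, each $Y_{z\to u}$ lies in the branch of $u$ that contains $z$. Its loading on $u$ is at most $\bar\rho$ in absolute value, so $|\hat l_z|<1$. By (3), $u$ screens this branch from $v$. Hence $u$ screens the new message from $v$. □

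**Lemma 5.4** (Completeness). *Suppose that an $(\eta,\theta)$-target $g$ exists. After round $T-1$, every vertex of $V^*$ is recorded. Moreover, $\ell_u(Y_{y\to u})^2\ge\rho^2g(y)$ for every latent $u\in V^*$ and every $y\in\mathrm{ch}(u)$.*

*Proof.* Call a message $Y_{y\to v}$ *upward* if $v$ lies in a parent branch of $y$ and $\sigma(y,v)\ge\rho^7$. For a recorded vertex $y$, let $e_t(y)$ be the minimum of $\ell_y(Y_{y\to v})^2$ over its upward messages after round $t$. An undefined message counts as $0$, and an empty minimum as $1$. Observed vertices have $e_t=1$.

*(a) One round of pooling.* Suppose that a latent vertex $v$ and all its children are recorded after round $t$. By Lemma 5.3(3) and (4), the indices $z$ eligible for an upward message from $v$ in round $t+1$ are exactly the children of $v$.

For a child $y$, (2.2) gives $\ell_v(Y_{y\to v})^2\ge\lambda_{vy}^2e_t(y)$. If $e_t(y)\ge\frac34\rho^2\theta$, this is at least $3a^2$, so $y$ passes the test $|\hat l_y|\ge a$. By Lemma 5.3(2), each child that passes receives its ideal weight from Lemma 3.3, up to a common sign and a factor $1+O(\omega)$. Since $\omega^2=c_0^2\eta$, that lemma gives
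$$e_{t+1}(v)\ge(1-\tfrac\eta2)\,F\big((\lambda_{vy}^2e_t(y))_{y\in J}\big),\qquad J=\{y\in\mathrm{ch}(v):e_t(y)\ge\tfrac34\rho^2\theta\}.\tag{5.3}$$

*(b) Induction on the order.* We prove the following claim for $0\le r\le R$:

> After every round $t$ with $r(H+3)\le t<T$, each child $y$ of a latent vertex of order at most $r$ is recorded and satisfies $e_t(y)\ge g(y)$.

The claim is empty for $r=0$. Assume it for $r-1$, and put $t_0=(r-1)(H+3)$.

Call a vertex an *anchor* if it is observed or is a child of a latent vertex of order less than $r$. After round $t_0$, all anchors are recorded and have $e_{t_0}\ge\theta$. A vertex of order $r$ has a child of smaller order. Hence every vertex of order at most $r$ has an anchor among its descendants within distance two.

Let $w$ be latent of order $r$, and let $v$ be a latent child of $w$. Choose such anchors $u_1,u_2$ for two children of $v$, and $u_3$ for another child of $w$. Their median is $v$, and their distances from $v$ are positive and at most $3,3,4$. They are joined by treks of length at most $7$, each of which leaves its endpoints through parents.

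The triple is therefore examined in round $t_0+1$, and its three messages are upward. Their loadings on $v$ are at least $\rho^4\sqrt\theta=2a$ in absolute value, so they form a candidate. Thus all children of latent vertices of order $r$ are recorded after round $t_0+1$.

Those children that have order less than $r$ satisfy $e_t\ge g$ for $t\ge t_0+2$. This is trivial for observed ones. For latent ones it follows from (5.3), the induction hypothesis and Definition 3.5.

Let $Q$ be the set of the remaining children, which have order $r$. Each $v\in Q$ has at most one child in $Q$, and its other children have order less than $r$. There is at least one such other child. So (5.3) and Lemma 3.4(2) give $e_t(v)\ge\frac34\rho^2\theta$ for $t\ge t_0+3$. From then on, $J=\mathrm{ch}(v)$ for all $v\in Q$.

Put $\Delta_t=\max_{v\in Q}(g(v)-e_t(v))_+\le1$. For $t\ge t_0+3$ and $v\in Q$, Lemma 3.4(1) yields
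$$e_{t+1}(v)\ge\frac{1-\eta/2}{1-\eta}\,g(v)-\bar\rho^2\Delta_t\ge g(v)+\frac{\eta\theta}2-\bar\rho^2\Delta_t.$$
Hence $\Delta_{t+1}\le(\bar\rho^2\Delta_t-\eta\theta/2)_+$. Since $\bar\rho^{2H}\le\eta\theta/2$, we have $\Delta_t=0$ for $t\ge t_0+3+H$. This proves the claim.

*(c) The remaining vertices.* A latent $v\in V^*$ with no latent parent has three children, or two children and an observed parent. By the claim for $r=R$, this triple produces a candidate for $v$ in round $R(H+3)+1=T-1$. After that round, $Y_{y\to u}$ is an upward message for every latent $u\in V^*$ and every child $y$ of $u$. The claim gives its loading. □

**Proposition 5.5** (Skeleton recovery). *Suppose that an $(\eta,\theta)$-target exists and each batch has at least $C\eta^{-1}\theta^{-2}\log(pT/\delta)$ samples. With probability at least $1-\delta$, the conclusions of Lemmas 5.3 and 5.4 hold. In that case $\sim$ is the adjacency relation of $S$ in round $T$. For a path $z,u,v$ in $S$, the relation $[z,u,v]$ then fails exactly when $u$ is a collider.*

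*Proof.* Condition on the earlier batches, and suppose their estimates were accurate. By Lemma 5.3 there are fewer than $2p$ records, and hence $O(p^2)$ stored forms. These forms are independent of the current batch. By Lemma 2.2 and a union bound over pairs, the round fails with probability at most $\delta/T$.

The last two assertions follow from Lemma 5.3(3) and (4), because all of $V^*$ is recorded and a non-collider $u$ gives $\sigma(z,v)\ge\rho^4$. □

### 5.4 Orientation from the Roots

**Algorithm 2** Orientation

**Require:** The output of Algorithm 1 and the second half of the sample.

**Ensure:** A minimal latent polytree.

1. *Lists.* For each ordered pair $u\sim v$, build a list $\mathcal A(u,v)$. If $u\in O$, it contains only $X_u$, with estimated loading $1$. Otherwise, consider the messages $Y_{z\to u}$ with $z\sim u$, $[z,u,v]$ and $|\hat\ell_u(Y_{z\to u})|\ge a$. Keep the $d+1$ with the largest $|\hat\ell_u|$, or all of them if there are fewer.

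2. *Votes.* For each edge $u\sim v$, consider every pair $A\in\mathcal A(u,v)$, $B\in\mathcal A(v,u)$, with estimated loadings $\hat x,\hat y$. Estimate its standardised cumulants to accuracy $c_0\kappa\min(|\hat x|,|\hat y|)^K$, and compute $\hat{\mathcal C}_{k,j}$ from (4.1). If no $k$ has $\min(\hat{\mathcal C}_{k,1},\hat{\mathcal C}_{k,2})\ge\kappa\rho^K/2$, the pair abstains. Otherwise evaluate (4.2) for the first such $k$. The pair votes for $u\to v$ if $\hat\gamma_u<1/\bar\rho$, else for $v\to u$ if $\hat\gamma_v<1/\bar\rho$, and else for a thin root between $u$ and $v$.

3. *Decisions.* Accept a vote on an edge if every pair for that edge casts it.

4. *Propagation.* While there is an edge $u\sim v$ with a known arrowhead at $v$, and an undecided edge $v\sim z$ with $[u,v,z]$, orient $v\to z$. A thin root gives arrowheads at both ends of its edge.

Step 4 is the first rule of Meek [1995]. Step 3 asks for unanimity because the lists may contain arms from parent branches, to which Proposition 4.3 does not apply.

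*Proof of Theorem 5.1.* Take $\eta$ from Lemma 3.6(1), and let
$$4\theta=\max\Big\{\rho^{2\log_2p},\ \big(C\log^3p\,\log(p/\delta)/n\big)^{1/2}\Big\},$$
with $C$ as in (5.1). Then $4\theta\le\tau$ by (3.1) and (5.1), so an $(\eta,\theta)$-target exists. Also $T=O(\log^2p)$. If $C$ is large, half of the sample suffices for Proposition 5.5.

If $b\rho^2>1$, use the constants of Lemma 3.6(2) instead. Then $T=O(\log p)$, which gives the weaker condition on $n$. This proves (1). In both cases the target satisfies $g\ge cq$. The running time is polynomial, because there are $O(p^2)$ stored forms in each round. (Stop if the number of records ever reaches $2p$.)

For (2), condition on a successful run of Algorithm 1.

*(a) Every list has a proper member.* This is clear for $u\in O$. A latent $u$ has a child $y\ne v$. Then $[y,u,v]$ holds, and $Y_{y\to u}$ passes the threshold $a$ by Lemma 5.4. At most $d$ eligible messages come from parent branches, so a proper one is kept.

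If $u$ is a root, or if $v$ lies in a parent branch of $u$, then *all* members of $\mathcal A(u,v)$ are proper. In the second case this is because $[z,u,v]$ forces $z$ into a child branch.

*(b) Accuracy on proper pairs suffices.* Suppose that the cumulant estimates are accurate for all pairs of proper members. For these pairs,
$$\hat{\mathcal C}_{k,j}=\mathcal C_{k,j}(1+O(c_0))+O(c_0\kappa).$$
If such a pair votes, its $\hat\gamma_u$ and $\hat\gamma_v$ have relative error $O(c_0)$. By Proposition 4.3 its vote is correct. By (a), every unanimous vote is therefore correct.

Now consider an edge of $S$ whose trek has a root as its top. By (a), all its pairs are proper. By (A3) and Proposition 4.3, some $k$ has $\mathcal C_{k,1},\mathcal C_{k,2}\ge\kappa\rho^K$, so no pair abstains. Step 3 thus finds all thin roots and orients all edges that leave roots.

Step 4 makes no errors, by Lemma 5.3(3). Every edge of $G$ lies on a directed path from a root, so induction along that path shows that Step 4 orients all remaining edges.

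*(c) The probability of an inaccurate estimate.* Put $f(s)=\exp(-cn\kappa^2s^K)$. By Lemma 2.2, a proper pair with loadings $x,y$ fails with probability at most $C(f(x^2)+f(y^2))$. Lists have bounded length, so the total failure probability is at most
$$C\sum_{(u,v):\,u\sim v}\ \sum_{A\in\mathcal A(u,v)\text{ proper}}f(\ell_u(A)^2).$$
Observed vertices $u$ contribute at most $Cp\,f(1)=C\sum_{v\in O}f(q(v))$.

Fix a latent $u$. By Lemma 5.4, the message from a child $y$ has squared loading at least $c\,q(y)$. Rank the neighbours $z$ of $u$ by $|\hat\ell_u(Y_{z\to u})|$, putting undefined messages last. There are two kinds of neighbours $v$.

- At most $2d+1$ neighbours lie in a parent branch or are among the first $d+1$ in the ranking. Each contributes at most $\sum_{y\in\mathrm{ch}(u)}f(c\,q(y))$.
- Any other $v$ is a child, so all other neighbours $z$ satisfy $[z,u,v]$. Each member of $\mathcal A(u,v)$ then has an estimated loading at least as large in absolute value as that of $Y_{v\to u}$. By Lemma 5.3(2), $v$ contributes at most $(d+1)f(c\,q(v))$.

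Thus $u$ contributes at most $C\sum_{y\in\mathrm{ch}(u)}f(c\,q(y))$. Every vertex has at most $d$ parents, so summing over $u$ gives (5.2). □

*Proof of Corollary 5.2.* Take two models in the class with the same cumulants up to order $K$. Their noise variances are positive, so their normalised coefficients are less than one. We can therefore choose $\rho,\bar\rho,\kappa,\eta,\theta$ that are valid for both.

Run the two algorithms with exact values in place of estimates. Assumption (A2) entered only through Lemma 2.2 and is no longer needed. The output is correct for both models and depends only on their common cumulants. □

**Remark 5.6** (Stars). Let $G$ have a single latent root whose children are the $p$ observed vertices. Then $R=1$ and $\tau\ge\rho^2$. Setting $g=1$ on $O$ and $g=\rho^2/2$ at the root gives a $(\frac12,\rho^2/2)$-target, so $T$ is bounded. The proof above shows that $C\kappa^{-2}\log(p/\delta)$ samples suffice. The failure on stars in the experiments of Lee [2026, Sec. 6.6.5] is therefore not inherent in the model.

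## 6 Minimax Sample Complexity

Fix an integer $b\ge2$. Let $n^*$ be the least sample size at which some estimator recovers $G$ with probability at least $2/3$ in every model of Definition 3.1 whose latent vertices all have at least $b$ children. The case $b=2$ covers all minimal latent polytrees. Put $\alpha=\log_b(1/(b\rho^2))$, and define $\Phi$ and $\Psi$ as follows.

| Regime | $\Phi$ (orientation) | $\Psi$ (reduced skeleton) |
|---|---|---|
| $b\rho^2>1$ | $\log p$ | $\log^2p$ |
| $b\rho^2=1$ | $\log^{K+1}p$ | $\log^6p$ |
| $b\rho^2<1$ | $p^{K\alpha}$ | $p^{2\alpha}\log^4p$ |

**Theorem 6.1** (Minimax rates). *There is $\kappa_0>0$, depending only on $K$, such that for $\kappa\le\kappa_0$, $M\ge2\,(2K-1)!!$ and $p\ge C$,*
$$c\,\kappa^{-2}\Phi\ \le\ n^*\ \le\ C\,(\kappa^{-2}\Phi+\Psi).$$
*The upper bound is attained in polynomial time, and $C\Psi$ samples suffice for $S$ and its colliders. In particular, if $b\rho^2<1$, then*
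$$c\,\kappa^{-2}p^{K\alpha}\ \le\ n^*\ \le\ C\,\kappa^{-2}p^{K\alpha}.$$

### 6.1 Upper Bound

Bounding every term of (5.2) by the largest one would lose a factor $\log p$ when $b\rho^2<1$. The second part of the next lemma avoids this loss.

**Lemma 6.2** (Visibility bounds). *Suppose every latent vertex has at least $b$ children, and let $N(v)$ be the number of observed descendants of $v$.*

*(1) We have $q(v)\ge1/W(N(v))$, where*
$$W(N)=\frac{b\rho^2}{b\rho^2-1},\qquad W(N)=1+\log_bN,\qquad W(N)=\frac{(bN)^\alpha-1}{b^\alpha-1}$$
*for $b\rho^2>1$, $b\rho^2=1$ and $b\rho^2<1$, respectively.*

*(2) If $b\rho^2<1$, then for every $s>0$ at most $Cp\,s^{1/\alpha}$ vertices have $q(v)\le s$.*

*Proof.* (1) In each case, $W\ge1$ is nondecreasing on $[1,\infty)$ and satisfies $W(N)=1+W(N/b)/(b\rho^2)$ for $N\ge b$. Also $1/W$ is convex; in the third case, expand it as $(b^\alpha-1)\sum_{j\ge1}(bN)^{-j\alpha}$.

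The claim holds on $O$. For latent $v$, choose $b$ children. Their descendant sets are disjoint. By induction and Jensen's inequality, their visibilities sum to at least $b/W(N(v)/b)$. Now (3.2) and Lemma 3.4(2) give $1/q(v)\le W(N(v))$.

(2) Since $|V|<2p$, we may assume $s<\rho^4$. Let $P=\{v:q(v)\le s\}$ have $m\ge1$ elements. By (3.2), every child $y$ of a latent $v$ has $q(y)\le q(v)/\rho^2$. So the children of vertices in $P$ are latent, and their children have visibility at most $s/\rho^4$.

Let $U$ be the smallest subtree of the skeleton that contains $P$. It has at most $m$ leaves, so $\sum_{y\in U}(\deg_Uy-2)_+\le m$.

Call $z$ an *exit* if $z\notin U$, $z$ has a parent in $U$, and $q(z)\le s/\rho^4$. Each component of $G-U$ is attached to $U$ by exactly one edge. Hence distinct exits have disjoint descendant sets. By (1), each exit has at least $cs^{-1/\alpha}$ observed descendants. So there are at most $Cp\,s^{1/\alpha}$ exits.

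There are at least $2m$ edges $v\to y$ with $v\in P$. If $y$ and all its children lie in $U$, then $y$ has at most $\deg_Uy-2$ parents in $P$. Thus at most $m$ of the edges are of this kind. For each of the other edges, $y$ or a child of $y$ is an exit. An exit has a unique parent in $U$, so it arises from at most $d+1$ of these edges. Therefore $m\le Cp\,s^{1/\alpha}$. □

*Proof of the upper bound in Theorem 6.1.* Apply Theorem 5.1 with $\delta=1/6$. By Lemma 6.2(1), its condition on $n$ holds when $n\ge C\Psi$.

If $b\rho^2\ge1$, the last term of (5.2) is at most $Cp\exp(-cn\kappa^2\tau^K)$. This is at most $1/6$ when $n\ge C\kappa^{-2}\Phi$.

If $b\rho^2<1$, Lemma 6.2(2) shows that the $j$th smallest visibility is at least $c(j/p)^\alpha$. For $n\ge C_1\kappa^{-2}p^{K\alpha}$, the last term of (5.2) is then at most
$$C\sum_{j\ge1}\exp(-c\,C_1\,j^{K\alpha}),$$
which tends to zero as $C_1\to\infty$. In this regime $\Psi\le C\kappa^{-2}\Phi$, because $K\ge3$ and $\kappa\le1$. □

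### 6.2 Lower Bound

We hide a single non-Gaussian root in a Gaussian tree. Moment matching combined with a Hermite expansion is a standard device [e.g. Diakonikolas et al., 2017]. For the role of moments in weak-signal models generally, see Balanov et al. [2026].

*Proof of the lower bound in Theorem 6.1.*

*(a) The noise.* Let $Z$ be standard Gaussian. Choose a bounded function $\psi$ with $\mathbb E[\psi(Z)Z^j]=0$ for $0\le j<K$ and $\mathbb E[\psi(Z)Z^K]=1$. A polynomial of degree at most $K$ times the indicator of $[-1,1]$ will do, because the Gram matrix of $1,z,\dots,z^K$ on that interval is invertible.

Put $\kappa_0=\min(1,1/\|\psi\|_\infty)$. Let $\nu$ have density $1+\kappa\psi$ with respect to the law of $Z$. Its moments below order $K$ are Gaussian, its $K$th cumulant is $\kappa$, and its $2K$th moment is at most $2\,(2K-1)!!$.

*(b) The graphs.* Let $h\ge1$ and $J\ge4$ satisfy $Jb^h\le p$. Take a path of latent vertices $w_1,\dots,w_J$. Make each $w_j$ the top of a complete $b$-ary tree of depth $h$, in which only the leaves are observed. Attach the other $p-Jb^h$ observed vertices as a path below one leaf.

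In model $j$, all edges point away from $w_j$ and have coefficient $\rho$. The root noise has law $\nu$, and all other noise terms are $\mathcal N(0,1-\rho^2)$. These $J$ models belong to the class, and their graphs are distinct even after renaming latent vertices. Let $P_j$ be the law of $X_O$ in model $j$.

If the root noise is made Gaussian, all $J$ models become the same Gaussian law, with covariances $\rho^{\mathrm{dist}(u,v)}$. Write $\mathbb E_0$ for expectation under this law and $P_0$ for its marginal on $O$.

*(c) The visibility of the root.* Let $q_h$ be the visibility at the top of a single complete tree of depth $h$. By (3.2),
$$q_0=1,\qquad\frac1{q_h}=\frac{b-1}b+\frac1{b\rho^2q_{h-1}}.$$
Thus $q_h\le q_1<1$ and $q_h\le(b\rho^2)^h$. If $b\rho^2=1$, then $q_h\le2/h$.

Let $q_*$ be the visibility of $w_j$ in model $j$. Apply (3.2) along both halves of the path, using $\varphi(\rho^2s)\le\rho^2\varphi(s)$. This gives
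$$q_*\le\varphi(q_*)\le\frac{2\,\varphi(q_h)}{1-\rho^2}\le Cq_h.$$

*(d) The divergence.* The density of $P_j$ with respect to $P_0$ is $1+\kappa\,\mathbb E_0[\psi(X_{w_j})\mid X_O]$. All observed vertices descend from $w_j$ in model $j$. Under the Gaussian law we can therefore write
$$X_{w_j}=\sqrt{q_*}\,Y+\sqrt{1-q_*}\,Z,$$
where $Y$ is a form of unit variance and $Z$ is standard Gaussian and independent of $X_O$.

Expand $\psi=\sum_{k\ge K}\psi_k\mathrm H_k$ in orthonormal Hermite polynomials. Mehler's formula gives $\mathbb E_0[\mathrm H_k(X_{w_j})\mid X_O]=q_*^{k/2}\,\mathrm H_k(Y)$. Hence
$$\mathrm{KL}(P_j\,\|\,P_0)\le\chi^2(P_j\,\|\,P_0)=\kappa^2\sum_{k\ge K}\psi_k^2\,q_*^k\le C\kappa^2q_h^K.$$

By Fano's inequality, success with probability $2/3$ in all $J$ models requires
$$n\max_j\mathrm{KL}(P_j\,\|\,P_0)\ge\tfrac23\log J-\log2\ge\tfrac16\log J.$$
Thus $n^*\ge c\,\kappa^{-2}q_h^{-K}\log J$. It remains to choose $h$ and $J$.

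- If $b\rho^2>1$, take $h=1$ and $J=\lfloor p/b\rfloor$.
- If $b\rho^2=1$, take $h=\lfloor\frac12\log_bp\rfloor$ and $J=\lfloor\sqrt p\rfloor$.
- If $b\rho^2<1$, take $h=\lfloor\log_b(p/4)\rfloor$ and $J=4$.

In each case $q_h^{-K}\log J\ge c\,\Phi$. □

**Remark 6.3** (Non-Gaussian noise everywhere). The lower bound persists if every noise term must be non-Gaussian, as in Lee [2026]. Give the other standardised noise terms the density $1+\kappa'\psi$ relative to the Gaussian, and let $\kappa'\to0$. For fixed $n$ and $p$, the laws of the data converge in total variation to those above.

**Remark 6.4** (Entrywise estimation). Take $J=4$ and $h=\lfloor\log_b(p/4)\rfloor$. The cumulants of $X_O$ up to order $K$ then differ between the four models by at most $\kappa\rho^{Kh}$ in each entry. An analysis that uses only entrywise errors of order $n^{-1/2}$ therefore needs $n\ge c\,\kappa^{-2}p^{K(\alpha+1)}$. This is polynomial in $p$ in every regime. When $b\rho^2<1$, it exceeds the optimal rate by a factor $p^K$.

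### 6.3 Limitations and Future Directions

For $b\rho^2\ge1$, our bounds match only when $\Psi\le C\kappa^{-2}\Phi$. For fixed $\kappa$, this leaves a gap between $\log p$ and $\log^2p$ when $b\rho^2>1$. It also leaves a polylogarithmic gap when $b\rho^2=1$ and $K\le4$. The algorithm needs the constants of Definition 3.1 as input. We have not optimised the constants in the bounds or tested the algorithm numerically.

## 7 Conclusion

A minimal latent polytree is determined by covariances together with non-Gaussianity at its roots. Covariances locate the latent vertices other than thin roots and provide linear estimates of them. The cumulant discrepancy, applied to these estimates, supplies the thin roots and all edge directions.

The sample size is governed by visibility. Up to logarithmic factors, $\tau^{-2}$ samples suffice for the reduced skeleton and $\kappa^{-2}\tau^{-K}$ for the directions. In the worst case the total is polylogarithmic in $p$ when $b\rho^2\ge1$, and of exact order $\kappa^{-2}p^{K\alpha}$ otherwise.

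## References

J. Adams, N. Hansen, and K. Zhang. Identification of partially observed linear causal models: Graphical conditions for the non-Gaussian and heterogeneous cases. In *Advances in Neural Information Processing Systems* 34, 2021.

A. Balanov, T. Bendory, and D. Edidin. Sample complexity of weak-signal latent-variable models. arXiv:2610.24770, 2026.

R. Cai, Y. Shen, Z. Chen, F. Xie, Y. Xiang, and Z. Hao. Rank constraints of high-order cumulants for learning linear non-Gaussian latent polytree, 2024. As cited in Lee [2026].

Z. Chen, F. Xie, J. Qiao, Z. Hao, and R. Cai. Some general identification results for linear latent hierarchical causal structure. In *Proceedings of IJCAI*, 2023.

M. J. Choi, V. Y. F. Tan, A. Anandkumar, and A. S. Willsky. Learning latent tree graphical models. *J. Mach. Learn. Res.*, 12, 2011.

H. Dai, I. Albrecht, P. Spirtes, and K. Zhang. Distributional equivalence in linear non-Gaussian latent-variable cyclic causal models: Characterization and learning. arXiv:2603.04780, 2026.

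C. Daskalakis, E. Mossel, and S. Roch. Evolutionary trees and the Ising model on the Bethe lattice: A proof of Steel's conjecture. *Probab. Theory Related Fields*, 149, 2011.

I. Diakonikolas, D. M. Kane, and A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. In *Proceedings of FOCS*, 2017.

J. Etesami, N. Kiyavash, and T. P. Coleman. Learning minimal latent directed information polytrees. *Neural Comput.*, 28(9):1723–1768, 2016.

W. Evans, C. Kenyon, Y. Peres, and L. J. Schulman. Broadcasting on trees and the Ising model. *Ann. Appl. Probab.*, 10, 2000.

P. O. Hoyer, A. Hyvärinen, R. Scheines, P. Spirtes, J. Ramsey, G. Lacerda, and S. Shimizu. Causal discovery of linear acyclic models with arbitrary distributions. In *Proceedings of UAI*, 2008.

S. H. Lee. *LiNGAM Models on Minimal Latent Polytrees: A Cumulant-Based Discrepancy Approach*. Thesis, Technical University of Munich, 2026.

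G. Lugosi and S. Mendelson. Mean estimation and regression under heavy-tailed distributions: A survey. *Found. Comput. Math.*, 19, 2019.

C. Meek. Causal inference and causal explanation with background knowledge. In *Proceedings of UAI*, 1995.

E. Mossel. Phase transitions in phylogeny. *Trans. Amer. Math. Soc.*, 356, 2004.

E. Mossel, S. Roch, and A. Sly. Robust estimation of latent tree graphical models: Inferring hidden states with inexact parameters. *IEEE Trans. Inform. Theory*, 59, 2013. arXiv:1109.4668.

J. Pearl and M. Tarsi. Structuring causal trees. *J. Complexity*, 2, 1986.

H. P. Rosenthal. On the subspaces of $L^p$ ($p>2$) spanned by sequences of independent random variables. *Israel J. Math.*, 8, 1970.

F. Sepehr and D. Materassi. An algorithm to learn polytree networks with hidden nodes. In *Advances in Neural Information Processing Systems* 32, 2019.

S. Shimizu, P. O. Hoyer, A. Hyvärinen, and A. Kerminen. A linear non-Gaussian acyclic model for causal discovery. *J. Mach. Learn. Res.*, 7:2003–2030, 2006.

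D. Tramontano, A. Monod, and M. Drton. Learning linear non-Gaussian polytree models. In *Proceedings of UAI*, 2022.
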